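\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\IMMVSN}{\mbox{\sf IMM-VSN}}
\newcommand{\IMMPRR}{\mbox{\sf IMM-PRR}}

\title{Virtual Strategy Nodes Lose a Polynomial Factor\\ at Almost Every Order of Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In lattice influence maximization (LIM), a mix of $d$ marketing strategies turns each node into a seed with a probability given by a monotone DR-submodular activation function.
When the strategies act independently, Chen, Wu and Yu replace these functions by virtual strategy nodes, which reduces LIM to influence maximization in the triggering model.
We ask how far this reduction can reach.
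Activation functions form a hierarchy according to the order $r$ up to which their mixed differences alternate in sign.
Order $2$ is the general model, and order $d$ is exactly what virtual nodes can simulate.
We show that the hierarchy stays polynomially far from virtual nodes almost until its last level.
We first construct a smooth activation function of order $r$ that no network of virtual nodes, of any size, approximates within a factor better than $\Omega(d^{1/4}/(r\log^5 d))$.
We then prove a lower bound of $\Omega((d/r)^{1/8}/\log^2 d)$, which is stronger for large $r$.
Since a factor of $\lceil d/r\rceil$ is always achievable, order $r$ guarantees a polylogarithmic factor if and only if $r\ge d/\mathrm{polylog}(d)$.
The bounds are unconditional and hold at every granularity.
They also separate general threshold networks of high order from all triggering models.
\end{abstract}

\keywords{lattice influence maximization, virtual strategy nodes, coverage functions, higher-order submodularity}

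\section{Introduction}

Reverse influence sampling (RIS) underlies the fastest provable algorithms for influence maximization~\cite{BBCL,TSX,Sed,Zhang}.
It applies because influence spread in the triggering model is a coverage function.
Kempe et al.~\cite{KKT} also introduced a richer problem, in which a budget is divided among $d$ marketing strategies and the resulting mix $\vx$ makes node $v$ a seed with probability $h_v(\vx)$.
The functions $h_v$ are only assumed to be monotone and DR-submodular, so the coverage structure is lost.

Chen, Wu and Yu~\cite{CWY} study the discretized problem, lattice influence maximization (LIM), and give two algorithms.
{\IMMPRR} handles all activation functions.
{\IMMVSN} is faster: it simulates the strategies by virtual nodes and so restores the coverage structure.
Its drawback, which they point out, is that it needs the strategies to act independently.
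This raises the question of which activation functions virtual nodes can simulate, at least approximately.

For arbitrary DR-submodular functions the answer is negative, since some matroid rank functions are a factor $\tilde\Omega(d^{1/3})$ away from every coverage function~\cite{DDSSS}.
These examples, however, fail the very next condition in a natural hierarchy.
Monotonicity and diminishing returns say that the first and second differences of $h$ alternate in sign.
We say that $h$ has \emph{order $r$} if this continues for mixed differences in up to $r$ strategies; for threshold functions, this is the AD-$r$ property of Chen et al.~\cite{CLSSZ}.
Independent activations have every order, whereas a matroid with a circuit of size at least three does not have order $3$.
The top order characterizes virtual nodes exactly.
One may therefore hope that a moderate order, say $3$ or $\log d$ or $\sqrt d$, already allows an accurate simulation.

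We prove that it does not.
Let $\alpha_r(d)$ be the worst factor within which a function of order $r$ can be simulated by virtual nodes.
We show that, for all $2\le r\le d$,
\[
\Omega\Big(\max\Big\{\frac{d^{1/4}}{r\log^5 d},\ \frac{(d/r)^{1/8}}{\log^2 d}\Big\}\Big)\ \le\ \alpha_r(d)\ \le\ \lceil d/r\rceil .
\]
Thus every order $r=d^{o(1)}$ leaves a factor of $d^{1/4-o(1)}$.
Moreover, up to the constant in the exponent and logarithmic factors, order $r$ achieves no more than splitting the strategies into $d/r$ blocks and simulating each block separately.

The difficulty is that the sign conditions must hold at every mix, however many strategies it uses.
For the first bound we start from the cost of covering a set by the blocks of a random design, and we smooth this cost through a variational formula.
A correction term gives the right sign to all interactions among three or more blocks.
Pairwise interactions may still have the wrong sign.
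We show that their total effect on each derivative is at most the contribution of the remaining terms.

In summary, our contributions are:
(a) a lower bound of $d^{1/4-o(1)}$ for all orders $d^{o(1)}$, where we know of no earlier unbounded lower bound even for order $3$;
(b) a lower bound for all orders, which determines when a polylogarithmic factor is possible; and
(c) a polynomial separation between threshold networks of high order and triggering models.
We do not determine the exact exponent of $\alpha_r(d)$.
Our results concern simulation, and do not affect the $1-1/e-\varepsilon$ guarantee of {\IMMPRR}.

\subsection{Related Work}

Coverage structure matters beyond running time.
For continuous influence maximization with budget saving, Chen, Zhang and Zhao~\cite{CZZ} obtain $1-1/e-\varepsilon$ under independent activation and $1/2-\varepsilon$ in general.

Alternating set functions go back to Choquet~\cite{Cho}.
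Chen et al.~\cite{CLSSZ} use them to interpolate between submodular threshold models~\cite{MR} and the triggering model.
Korula et al.~\cite{KMZ} use order $3$ in online allocation.
Chakrabarty and Huang~\cite{CH} show that coverage is hard to test with value queries, under a notion of distance different from ours.

The closest result is for set functions of order $2$.
Devanur et al.~\cite{DDSSS} derive from~\cite{GHIM,BH,BDFKNR} that the best factor for approximating them by coverage functions lies between $\Omega(d^{1/3}/\log^2d)$ and $O(\sqrt d\log d)$.
The idea of an overlap-corrected covering cost on an expander is due to Balcan and Harvey~\cite{BH}.

Our constructions also borrow from integrality gaps.
The exponent $1/4$ is the log-density threshold for dense subgraph problems~\cite{BCCFV,CDM}, and Sherali--Adams gaps at that threshold are known for nearly logarithmically many rounds~\cite{CM}.
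Those gaps do not give functions of order $r$, because they limit both the number of elements required to be present and the number required to be absent.
Order $r$ limits only the former.
Our correction term is motivated by the role of pairwise independence in~\cite{BGMT}.
Section~\ref{sec:large} uses the local linear relations of Grigoriev and Schoenebeck~\cite{Gri,Sch} and the passage from constraints to set systems of~\cite{BCGVZ}.
All the facts we need from these constructions are proved here.

\section{Model and Problem Definition}

Fix a granularity $0<\delta\le1$ and let $\cX=\{0,\delta,2\delta,\dots\}^d$.
Write $\one_J$ for the indicator vector of $J\subseteq[d]$.
An \emph{activation function} is a function $h:\cX\to[0,1]$ with $h(\mathbf 0)=0$ that is monotone and DR-submodular.
The latter means that $h(\vx+\delta\one_{\{j\}})-h(\vx)$ is nonincreasing in $\vx$ for each $j$.
In LIM, nodes become seeds independently with probabilities $h_v(\vx)$, and influence then spreads under the triggering model.
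In a network with one node the spread equals $h$, so a lower bound for simulating $h$ is also a lower bound for simulating the spread.

\begin{definition}[Virtual-Node Function]
A function $c$ on $\cX$ is a \emph{virtual-node function} if
\[
c(\vx)=\lambda\cdot\Pr\{x_j\ge\tau_j\text{ for some }j\}
\]
for some $\lambda\ge0$ and some random vector $\tau\in\{\delta,2\delta,\dots,\infty\}^d$.
\end{definition}

This definition covers every network of virtual nodes.
Take any triggering network with nonnegative node weights.
Let amount $x_j$ of strategy $j$ seed a set $U_j(x_j)$ that grows with $x_j$, where $U_j(0)=\emptyset$.
Sample a live-edge graph and a root chosen by weight, and let $\tau_j$ be the least amount for which $U_j$ reaches the root.
The weighted spread then has the form above.
Conversely, for $\lambda\le1$, let the virtual node $u_{j,i}$ be seeded once $x_j\ge i\delta$, as in {\IMMVSN}.
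A node whose triggering set is $\{u_{j,\tau_j/\delta}:\tau_j<\infty\}$ with probability $\lambda$, and empty otherwise, is activated with probability $c(\vx)$.
Sums of virtual-node functions are again virtual-node functions.

For $K\subseteq[d]$, define
\[
\nabla_K\psi(\vx)=\sum_{J\subseteq K}(-1)^{|J|}\psi(\vx+\delta\one_J).
\]
For a set function $\psi$ and a set $S$ disjoint from $K$, define $\nabla_K\psi(S)$ in the same way, with $S\cup J$ as the argument.

\begin{definition}[Order and Distortion]
A function $h$ has \emph{order $r$} if $\nabla_K(1-h)\ge0$ everywhere for all $K$ with $1\le|K|\le r$.
The \emph{distortion} of $h$ is the infimum of all $\alpha$ such that $c\le h\le\alpha c$ for some virtual-node function $c$.
For $2\le r\le d$, let $\alpha_r(d)$ be the supremum of the distortion over activation functions of order $r$.
\end{definition}

Every activation function has order $2$.
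The top order is described by the following standard fact.

\begin{lemma}\label{lem:upper}
An activation function has order $d$ if and only if it is a virtual-node function.
Moreover, $\alpha_r(d)\le\lceil d/r\rceil$.
\end{lemma}
\begin{proof}
For a virtual-node function $h$ and $K\neq\emptyset$, the value $\nabla_K(1-h)(\vx)$ is $\lambda$ times the probability that $\tau_j=x_j+\delta$ on $K$ and $\tau_j>x_j$ off $K$.
It is therefore nonnegative.

Conversely, let $h$ have order $d$ and fix a box $\{0,\dots,b\}^d$.
For each $K$, and each $\vx$ with $x_j<b$ on $K$ and $x_j=b$ off $K$, give mass $\nabla_K(1-h)(\vx)\ge0$ to the outcome ``$\tau_j=x_j+\delta$ on $K$ and $\tau_j>b$ off $K$''.
By telescoping, the outcomes with $\tau_j>y_j$ for all $j$ have total mass $1-h(\mathbf y)$.
These distributions are consistent as $b$ grows, so they define $\tau$.

Finally, split $[d]$ into $\lceil d/r\rceil$ blocks of size at most $r$.
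Let $h_i$ be $h$ with all coordinates outside block $i$ set to zero.
Each $h_i$ is a virtual-node function.
Submodularity and monotonicity give $h\le\sum_ih_i\le\lceil d/r\rceil h$. \qed
\end{proof}

\section{A Lower Bound for Small Orders}

From now on $d$ is sufficiently large and $D=\lceil\ln d\rceil$.
All asymptotic notation is uniform in $r$ and $\delta$.
Since $\alpha_r(d)\ge1$, small values of $d$ are absorbed into the constants.

\subsection{Designs and Their Properties}

Both lower bounds compare two families of strategy sets.
No virtual-node function can be much larger on the first family than on the second, but a function of order $r$ can.

\begin{definition}[Spreading Design]
A \emph{design} consists of $N$ disjoint subsets of $[d]$, called \emph{rows}, and $D$ \emph{layers}.
Each layer partitions the union of the rows into $N$ possibly empty \emph{lines}.
The design is \emph{spreading} if, for every $T\subseteq[d]$, the fraction of rows that meet $T$ is at most $8$ times the fraction of the $DN$ lines that meet $T$.
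\end{definition}

\begin{lemma}\label{lem:spread}
Fix the rows and choose the layers at random.
Suppose that for any strategies taken from distinct rows, their lines in all layers are independent and uniform.
Then the design is spreading with probability $1-o(1)$.
\end{lemma}

The proof is a union bound, given in Appendix~\ref{app:random}.

Call $u:2^{[d]}\to[0,1]$ \emph{$r$-admissible} if $u(\emptyset)=1$ and, for all disjoint $S,K$ with $1\le|K|\le r$,
\[
\text{either}\quad\nabla_Ku(S)\ge0\quad\text{or}\quad u(S\cup J)\le e^{1-3rD}\ \text{ for all }J\subseteq K.
\]
The second alternative lets us ignore the signs wherever $u$ is negligible.

\begin{lemma}\label{lem:gap}
Consider a spreading design and an $r$-admissible function $u$.
Suppose that $1-u\ge1/4$ on every row and that the average of $1-u$ over the lines is at most $\gamma$.
Then $\alpha_r(d)\ge1/(60(\gamma+1/N))$.
\end{lemma}
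\begin{proof}
Let $f(S)=1-\frac12u(S)-\frac12(1-1/d)^{|S|}$.
For $1\le|K|\le r$, applying $\nabla_K$ to $(1-1/d)^{|S|}$ gives $(1-1/d)^{|S|}d^{-|K|}\ge d^{-r}/4$.
Admissibility gives $\nabla_Ku\ge-2^re^{1-3rD}\ge-d^{-r}/4$.
Hence $f$ has order $r$, takes values in $[0,1]$, and has $f(\emptyset)=0$.
It is at least $1/8$ on every row.
Lines have average size at most $d/N$, so the average of $f$ over the lines is at most $(\gamma+1/N)/2$.

Let $X(\vx)$ contain each $j$ independently with probability $1-e^{-x_j}$, and put $h(\vx)=\E f(X(\vx))$.
Consider a partial derivative of total order $m$ that involves exactly the variables in $K$, where $1\le |K|\le r$.
Applied to $1-h$ and multiplied by $(-1)^m$, it equals
\[
e^{-\sum_{j\in K}x_j}\;\E\big[\nabla_K(1-f)(X(\vx)\setminus K)\big]\ \ge\ 0 .
\]
So $h$ is an activation function of order $r$ on every lattice.

Let $\xi=\delta\lceil1/\delta\rceil\in[1,2]$.
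By submodularity and monotonicity, $(1-1/e)f(S)\le h(\xi\one_S)\le f(S)$.
Now suppose that $c\le h\le\alpha c$ for a virtual-node function $c$.
We have $c(\xi\one_S)=\lambda\Pr\{T\cap S\ne\emptyset\}$ with $T=\{j:\tau_j\le\xi\}$.
Because the design is spreading, the average of this quantity over the rows is at most $8$ times its average over the lines.
Therefore $(1-1/e)/8\le8\alpha(\gamma+1/N)/2$, which gives the claim. \qed
\end{proof}

\subsection{The Soft Cover Function}

\noindent{\bf General Structure of the Construction.\ \ }
Unused strategies can be added freely, so assume $d=N^2$.
Set
\[
Q=\frac{\sqrt N}{rD^{7/2}},\qquad \kappa=\frac{DQ^2}{N}=\frac1{r^2D^6},\qquad \Lambda=3rD,\qquad Y_0=4rD^2 .
\]
We may assume $Q\ge1$, since otherwise the bound we are proving is trivial.

Split $[d]$ into $N$ rows of size $N$.
For each row and each layer, choose an independent uniform bijection between the row and the lines of the layer.
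Each line then has $N$ strategies, one in each row.
Two lines of different layers share a $\mathrm{Bin}(N,1/N)$ number of strategies, which exceeds $D$ with probability at most $1/D!$.
There are at most $D^2e^D=o(D!)$ pairs of lines.
With Lemma~\ref{lem:spread}, we may thus fix a spreading design in which
\begin{equation}\label{eq:codeg}
\text{any two distinct lines share at most $D$ strategies.}
\end{equation}

Letters $a,b$ denote lines, and $L_i$ is the set of the $D$ lines containing strategy $i$.
We write $i\in a$ for $a\in L_i$.
Each line has a variable $z_a$.
For a set $B$ of lines, write $z^B=\prod_{a\in B}z_a$.
Define
\[
Z_i=z^{L_i},\qquad H_i=\sum_{B\subseteq L_i,\ |B|\ge3}(z-1)^B,\qquad Y=\frac1Q\sum_a|1-z_a| .
\]
Let $\cZ=\{z:0<z_a\le1+1/D\text{ for all }a,\ Y\le Y_0\}$.
For $t\in[0,1]^d$, put
\begin{equation}\label{eq:Phi}
\Phi(t,z)=\frac1Q\sum_a(z_a-1-\ln z_a)+\frac1N\sum_i(t_iZ_i-H_i),
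\qquad F(t)=\min_{z\in\cZ}\Phi(t,z).
\end{equation}
The minimum exists because $\Phi\to\infty$ as any $z_a\to0$.
Since $0<Z_i\le e$, the function $F$ is nondecreasing and $(e/N)$-Lipschitz in each coordinate.

Informally, $F(\one_S)$ is the cost of covering $S$.
A single strategy costs $1/N$.
Making $z_a$ tiny pays for all of line $a$, at a cost of about $(\ln d)/Q$.
The terms $H_i$ are the correction that fixes the signs.
Our admissible function will be $u(S)=e^{-F(\one_S)}$.

\vspace{2mm}\noindent{\bf The Minimizer.\ \ }
Define
\[
\ell_a=\frac QN\sum_{i\in a}t_iZ_i,\qquad \eta_a=\frac QN\sum_{i\in a}\partial_aH_i ,
\]
so that
\begin{equation}\label{eq:grad}
Qz_a\,\partial_a\Phi=z_a-1+\ell_a-z_a\eta_a .
\end{equation}

Suppose that $0<z\le1+1/D$ and $Y\le2Y_0$.
The polynomial $H_i$ is the remainder of $Z_i$ after its quadratic Taylor polynomial at $z=\one$.
Any product of at most $D$ numbers in $[0,1+1/D]$ is at most $e$.
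For $J\subseteq L_i$ with $|J|\le2$, Taylor's theorem therefore gives
\[
|\partial_JH_i|\le e\sum_{B\subseteq L_i\setminus J,\ |B|=3-|J|}|(1-z)^B| .
\]
We now sum these bounds.
By Eq.~\eqref{eq:codeg}, two distinct lines determine at most $D$ strategies $i$.
A third line of $L_i$ has at most $D$ choices, and $|1-z_a|\le1$.
This gives
\begin{align}
\frac1N\sum_i|H_i|,\qquad \frac1Q\sum_a|\eta_a|\quad&\le\ e\kappa DY^2=O(1/D),\label{eq:est1}\\
|\eta_a|,\qquad \frac QN\sum_{b\ne a}\ \sum_{i\in a\cap b}|\partial_a\partial_bH_i|\quad&\le\ e\kappa DY=O(1/D^3).\label{eq:est2}
\end{align}

\begin{lemma}\label{lem:min}
If $F(t)<\Lambda$, then the minimizer $z$ in Eq.~\eqref{eq:Phi} lies in the interior of $\cZ$ and is the only stationary point of $\Phi(t,\cdot)$ in $\cZ$.
It satisfies
\[
|1-z_a|\le\ell_a+2|\eta_a|,\qquad \ell_a\le2,\qquad \sum_a\ell_a\le QY_0 .
\]
Near $t$, the minimizer and $F$ are restrictions of analytic functions.
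\end{lemma}
\begin{proof}
The first sum in $\Phi$ is nonnegative, so Eq.~\eqref{eq:est1} gives $\frac1N\sum_it_iZ_i\le\Lambda+1$.
Equivalently, $\frac1Q\sum_a\ell_a\le D(\Lambda+1)$.

Moving one coordinate towards $1$ keeps $z$ in $\cZ$, so it cannot decrease $\Phi$.
By Eq.~\eqref{eq:grad}, if $z_a>1$ then $z_a-1\le2|\eta_a|<1/D$, and if $z_a<1$ then $1-z_a\le\ell_a+2|\eta_a|$.
Summing and using Eq.~\eqref{eq:est1}, we get $Y\le D(\Lambda+1)+o(1)<Y_0$.
Thus $z$ is interior and stationary, and $\ell_a=1-z_a+z_a\eta_a\le2$.

Next use the coordinates $\ln z_a$, in which $\sum_it_iZ_i$ is convex.
The Hessian of the rest of $Q\Phi$ has diagonal entries $z_a(1-\eta_a)$.
By Eq.~\eqref{eq:est2}, the off-diagonal entries of row $a$ have absolute sum $z_a\cdot O(D^{-3})$.
So the Hessian of $\Phi$ is positive definite wherever $z\le1+1/D$ and $Y\le2Y_0$.
This region contains the segment, in the new coordinates, between any two points of $\cZ$.
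Uniqueness follows, and the implicit function theorem gives analyticity. \qed
\end{proof}

\vspace{2mm}\noindent{\bf Signs of the Higher Derivatives.\ \ }
The next lemma is the main step.

\begin{lemma}\label{lem:sign}
If $F(t)<\Lambda$ and $1\le|K|\le r$, then $(-1)^{|K|}\partial_Ke^{-F(t)}\ge0$.
\end{lemma}
\begin{proof}
We work with polynomials in variables $\epsilon_i$ $(i\in K)$ modulo the relations $\epsilon_i^2=0$, and write $\preceq$ for the coefficientwise order.
Let $W$ be the Taylor expansion of $F(t)-F(t-\epsilon)$, and let $G=e^W$.
The top coefficient of $G$ is $e^{F(t)}(-1)^{|K|}\partial_Ke^{-F(t)}$, so it suffices to prove $G\succeq0$.

\smallskip\noindent\emph{Step 1: expansion at the minimizer.}
Let $z$ be the minimizer at $t$; the numbers $Z_i$ and $\ell_a$ refer to this point.
Replace each $z_a$ by $z_a(1+v_a)$.
The terms linear in $v$ cancel by stationarity, and we obtain
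\begin{equation}\label{eq:Theta}
\Phi(t,z)-\Phi(t-\epsilon,z(1+v))=-\frac1Q\sum_a\big(v_a-\ln(1+v_a)\big)+\Pi_2+\Pi_3+\omega .
\end{equation}
Here
\[
\Pi_2=\sum_{|B|=2}\beta_Bv^B,\qquad \Pi_3=\sum_{|B|\ge3}\beta_Bv^B,\qquad \omega=\frac1N\sum_{i\in K}\epsilon_iZ_i\prod_{a\in L_i}(1+v_a),
\]
and the coefficients are
\[
\beta_B=\frac1N\sum_{i:B\subseteq L_i}(1-t_i)Z_i\ \ge0\quad(|B|\ge3),\qquad
\beta_{ab}=\frac1N\sum_{i\in a\cap b}\big((1-t_i)Z_i-z_az_b\big).
\]
Thus $W$ is the value of the right side of Eq.~\eqref{eq:Theta} at its stationary point $v$ with no constant term.
With $\partial_a$ now denoting $\partial/\partial v_a$, stationarity reads
\begin{equation}\label{eq:fix}
v_a=\phi_a+v_a\phi_a=\sum_{j\ge1}\phi_a^{\,j},\qquad\text{where }\phi_a=Q\,\partial_a(\Pi_2+\Pi_3+\omega).
\end{equation}

Only the pair coefficients $\beta_{ab}$ can be negative.
By Eq.~\eqref{eq:codeg}, $|\beta_{ab}|\le e\kappa/Q^2$.
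Each summand of $\beta_{ab}$ equals $z_az_b\,\partial^2H_i/\partial z_a\partial z_b-t_iZ_i$, so Eq.~\eqref{eq:est2} gives $Q\sum_b|\beta_{ab}|\le D\ell_a+o(1)$.
Let $\rho_a=1+2D\ell_a$, which lies in $[1,5D]$.
Using $\sum_b\ell_b\le QY_0$, we get
\begin{equation}\label{eq:contract}
Q\sum_b|\beta_{ab}|\rho_b\ \le\ D\ell_a+o(1)+2e\kappa DY_0\ \le\ \rho_a/2 .
\end{equation}

\smallskip\noindent\emph{Step 2: reduction to nonnegative coefficients.}
Replace the $\beta_{ab}$ by any numbers $\beta'_{ab}$ with $|\beta'_{ab}|\le|\beta_{ab}|$, and define $v$, $W$ and $G$ by Eqs.~\eqref{eq:Theta} and~\eqref{eq:fix}.
Let $A$ be the symmetric matrix with entries $Q\beta'_{ab}$ and zero diagonal.
By Eq.~\eqref{eq:fix}, the degree-$j$ part of $v$ satisfies $v^{(j)}=Av^{(j)}+p_j$.
Here $p_j$ is a polynomial with nonnegative coefficients in $\epsilon$, the $\beta'_{ab}$ and the lower-degree parts of $v$.
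By Eq.~\eqref{eq:contract}, the series $\sum_mA^m$ converges absolutely.
So $v$ is unique, and each of its coefficients is an absolutely convergent power series in the $\beta'_{ab}$ with nonnegative coefficients.

Let $\mathcal E$ be the derivation that multiplies each degree-$j$ part by $j$.
Differentiating Eq.~\eqref{eq:Theta} at the stationary point gives
\begin{equation}\label{eq:euler}
\mathcal EW=\omega .
\end{equation}
Hence the coefficients of $W$ and $G$ are power series of the same kind.
Let $G_\theta$ correspond to $\beta'_{ab}=\theta|\beta_{ab}|$ for $0\le\theta\le1$.
The true $G$ differs from $G_0$, coefficient by coefficient, by at most $G_1-G_0$.
It therefore suffices to prove $G_1\preceq2G_0$.

\smallskip\noindent\emph{Step 3: the total size of $v$.}
Fix $\theta\in[0,1]$.
Now $v$, $\phi$, $W$, $\Pi_2$, $\Pi_3$ and $\omega$ are all $\succeq0$.
Put $\mu=\frac1Q\sum_av_a$ and $\Sigma=\frac1Q\sum_av_a\phi_a$.
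By stationarity and the bound on $|\beta_{ab}|$,
\begin{equation}\label{eq:pair}
\Pi_2\ \preceq\ \frac{dW}{d\theta}=\sum_{\{a,b\}}|\beta_{ab}|v_av_b\ \preceq\ 2\kappa\mu^2 .
\end{equation}

By the definition of $\phi$, we have $\Sigma\succeq2\Pi_2+3\Pi_3$.
By Eq.~\eqref{eq:fix},
\[
v_a-\ln(1+v_a)=\sum_{j\ge2}(1-1/j)\phi_a^{\,j}\ \succeq\ v_a\phi_a/2 .
\]
So Eq.~\eqref{eq:Theta} gives $0\preceq W\preceq\omega+\Pi_2+\Pi_3-\Sigma/2$.
Combining these inequalities,
\[
\Pi_3\preceq2\omega,\qquad \Sigma\preceq6\omega+4\kappa\mu^2 .
\]

Next, $\sum_a\partial_a\omega\preceq D\omega$.
Also $\sum_a\partial_a\Pi_3=\sum_{|B|\ge2}v^B\sum_{a\notin B}\beta_{B\cup\{a\}}$.
The inner sum is at most $D\beta_B$ when $|B|\ge3$, and at most $De\kappa/Q^2$ when $|B|=2$.
Hence $\sum_a\partial_a\Pi_3\preceq2D\omega+2D\kappa\mu^2$.

Multiply the identity $v_a=\phi_a+v_a\phi_a$ by $\rho_a/Q$ and sum over $a$.
By Eq.~\eqref{eq:contract} and the symmetry of $\beta_{ab}$, the contribution of $\Pi_2$ to $\phi$ accounts for at most half of the left side.
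As $1\le\rho_a\le5D$ and $D\ge6$, we conclude that
\begin{equation}\label{eq:mass}
\mu\ \preceq\ 10D\Big(\Sigma+\sum_a\partial_a\Pi_3+\sum_a\partial_a\omega\Big)\ \preceq\ C(\omega+\kappa\mu^2),\qquad C=40D^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: comparison.}
All degrees are at most $r$, so Eq.~\eqref{eq:euler} gives $\omega G_\theta=\mathcal EG_\theta\preceq rG_\theta$.
Note that $\kappa C^2r^2=1600/D^2=o(1)$.

We claim that $\mu G_\theta\preceq2CrG_\theta$.
Suppose this holds in degrees below $j$.
Since $\mu$ has no constant term, we then have $\mu\cdot\mu G_\theta\preceq2Cr\,\mu G_\theta$ in degree $j$.
In that degree, Eq.~\eqref{eq:mass} yields
\[
\mu G_\theta\ \preceq\ CrG_\theta+2\kappa C^2r\,\mu G_\theta\ \preceq\ CrG_\theta+\tfrac12\mu G_\theta ,
\]
which proves the claim by induction.

Finally, by Eq.~\eqref{eq:pair} and two uses of the claim,
\[
\frac{dG_\theta}{d\theta}\ \preceq\ 2\kappa\mu^2G_\theta\ \preceq\ 8\kappa C^2r^2G_\theta\ \preceq\ (\ln2)\,G_\theta .
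\]
Integrating each coefficient gives $G_1\preceq2G_0$. \qed
\end{proof}

We can now state and prove the first lower bound.

\begin{theorem}\label{thm:small}
For all $2\le r\le d$ and every granularity, $\alpha_r(d)=\Omega\big(d^{1/4}/(r\log^5d)\big)$.
\end{theorem}
\begin{proof}
Let $u(S)=e^{-F(\one_S)}$.
At $t=\mathbf 0$ the point $z=\one$ is stationary and has $\Phi=0$.
By Lemma~\ref{lem:min}, $F(\mathbf0)=0$.
Hence $u(\emptyset)=1$ and $0\le u\le1$.

Let $S,K$ be disjoint with $1\le|K|\le r$.
If $F(\one_{S\cup K})<\Lambda$, then $F<\Lambda$ on the whole cube between $\one_S$ and $\one_{S\cup K}$.
The difference $\nabla_Ku(S)$ is the integral of $(-1)^{|K|}\partial_Ke^{-F}$ over this cube, so it is nonnegative by Lemma~\ref{lem:sign}.
Otherwise $F\ge\Lambda-er/N\ge\Lambda-1$ on the cube, where we used $Q\ge1$.
So $u$ is $r$-admissible.

For a line $a$, take $z_a=1/d$ and all other coordinates equal to $1$.
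Every $H_i$ vanishes at this point, so $1-u(a)\le F(\one_a)\le(\ln d)/Q+1/d\le2D/Q$.

For a row $S$, the point $z=\one$ shows that $F(\one_S)\le1<\Lambda$.
Each line contains one strategy of $S$, so $\ell_a\le eQ/N\le e/\sqrt N$ at the minimizer.
Lemma~\ref{lem:min} and Eq.~\eqref{eq:est2} then give $|1-z_a|\le1/(2D)$ for all $a$, and hence $Z_i\ge1/2$.
By Eq.~\eqref{eq:est1}, $F(\one_S)\ge1/2-o(1)$, so $1-u(S)\ge1/4$.

Lemma~\ref{lem:gap} now gives $\alpha_r(d)=\Omega(Q/D)$, as claimed. \qed
\end{proof}

The hard function is a single smooth function on $\mathbb R_+^d$ that works for every granularity.
Its derivatives alternate even when strategies are repeated, and the mixes that witness the bound have budget at most $2\sqrt d$.

The construction also applies to the diffusion model itself.
In a general threshold network~\cite{KKT}, node $v$ becomes active once $f_v(S)$ reaches a uniformly random threshold, where $S$ is its set of active in-neighbors.

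\begin{corollary}
For every $r\ge2$, there are general threshold networks on $n$ nodes whose threshold functions all have order $r$, and whose influence spread is a factor $\Omega(n^{1/4}/(r\log^5n))$ away from the spread of every triggering model.
This holds even if the triggering model has extra nodes and nonnegative node weights.
\end{corollary}
\begin{proof}
Take $d$ source nodes, a hub, and $d$ followers that become active whenever the hub does.
Give the hub the threshold function $f$ that Lemma~\ref{lem:gap} builds in the proof of Theorem~\ref{thm:small}.
A set $S$ of sources has spread $|S|+(d+1)f(S)$.
This is $\Omega(d)$ on rows and $O(dD/Q)$ on lines.
The spread of any triggering model has the form $\lambda\Pr\{T\cap S\ne\emptyset\}$, so its average over the rows is at most $8$ times its average over the lines. \qed
\end{proof}

\section{A Lower Bound for Large Orders}\label{sec:large}

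Theorem~\ref{thm:small} says nothing once $r$ exceeds $d^{1/4}$.
To cover all orders, we build a function that is an exact coverage function on each moderately small set, and we damp it so that larger sets are negligible.

Let $Q$ now be the largest prime with $2\cdot10^6rD^5Q^8\le d$.
If no such prime exceeds $D$, then $(d/r)^{1/8}=O(D^2)$ and the theorem below is trivial.
So assume $Q>D$.
By Bertrand's postulate, $Q=\Theta((d/(rD^5))^{1/8})$.
Put
\[
M=rDQ^3,\qquad N_0=2\cdot10^6Q^2D^4M,\qquad N=N_0Q ,
\]
so that $NQ^2\le d$.

Row $s\in[N]$ consists of the strategies $(s,y)$ with $y=(y_1,y_2)\in\F_Q^2$.
Any remaining strategies lie in no row.
The lines of each layer are indexed by $[N_0]\times\F_Q$.
For each row $s$ and layer $j\in[D]$, choose $w_{s,j}\in[N_0]$ and $b_{s,j}\in\F_Q$ independently and uniformly.
In layer $j$, place $(s,y)$ on the line $(w_{s,j},\pi_{s,j}(y))$, where
\[
\pi_{s,j}(y)=y_1+jy_2+b_{s,j}.
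\]
This random design satisfies the hypothesis of Lemma~\ref{lem:spread}.

A \emph{relation} is an array $\lambda=(\lambda_{s,j})$ over $\F_Q$ with $\sum_{s:w_{s,j}=w}\lambda_{s,j}=0$ for all $j$ and $w$.
Its \emph{support} is the set of rows that have a nonzero entry.
It defines an affine function $\pi_\lambda=\sum_{s,j}\lambda_{s,j}\pi_{s,j}(y^s)$ of variables $y^s\in\F_Q^2$.
Its \emph{boundary} is the set of rows $s$ such that $\pi_\lambda$ depends on $y^s$.

\begin{lemma}\label{lem:boundary}
With probability at least $0.9$, every nonzero relation with $t\le2DM$ rows in its support has more than $t/D$ rows in its boundary.
\end{lemma}

The proof is in Appendix~\ref{app:random}.
Fix a spreading design with this property.

\begin{theorem}\label{thm:large}
For all $2\le r\le d$ and every granularity, $\alpha_r(d)=\Omega\big((d/r)^{1/8}/\log^2d\big)$.
Consequently, $\alpha_r(d)\le\mathrm{polylog}(d)$ if and only if $r\ge d/\mathrm{polylog}(d)$.
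\end{theorem}
\begin{proof}
Let $I$ be a set of at most $M$ rows.
Let $\mathcal L_I$ be the set of relations that have support size at most $2DM$ and boundary contained in $I$.
By Lemma~\ref{lem:boundary}, each of them in fact has support size less than $DM$.
So $\mathcal L_I$ is closed under addition and is a vector space.

The same lemma shows that $\pi_\lambda$ is nonconstant for every nonzero $\lambda\in\mathcal L_I$.
Hence the equations $\pi_\lambda=0$ $(\lambda\in\mathcal L_I)$ have a common solution.
Let $P_I$ be the uniform distribution on the solutions $(y^s)_{s\in I}$.
For $I'\subseteq I$, the projection of this affine space onto the rows in $I'$ is cut out by those equations that depend only on $I'$.
These are exactly the equations from $\mathcal L_{I'}$.
Thus $P_I$ has marginal $P_{I'}$.

Let $T=\{(s,y^s):s\in I\}$.
For $|S|\le M$, the probability $\Pr\{T\cap S=\emptyset\}$ is therefore the same for every $I$ that contains the rows meeting $S$.
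With $\theta=e^{-6rD/M}$, define
\[
u(S)=\begin{cases}\theta^{|S|}\Pr\{T\cap S=\emptyset\}&\text{if }|S|\le M,\\ 0&\text{otherwise.}\end{cases}
\]

Let $S,K$ be disjoint with $1\le|K|\le r$.
Suppose first that $|S\cup K|\le M$.
Let $T'$ be obtained from $T$ by adding each strategy independently with probability $1-\theta$.
Inclusion--exclusion gives $\nabla_Ku(S)=\Pr\{T'\cap S=\emptyset,\ K\subseteq T'\}\ge0$.
If instead $|S\cup K|>M$, then $|S|\ge M/2$, and $u(S\cup J)\le e^{-3rD}$ for all $J\subseteq K$.
So $u$ is $r$-admissible.

A row has $Q^2\le M$ strategies and always meets $T$, so $u=0$ on rows.

Now fix a layer $j$ and an index $w$.
The $Q$ lines $(w,a)$, $a\in\F_Q$, have a common size $m$, and they lie in the rows $s$ with $w_{s,j}=w$.
Suppose that $m\le M$.
For any two of these rows, the equation $\pi_{s,j}(y^s)=\pi_{s',j}(y^{s'})$ comes from a relation with support size two.
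So $T$ meets at most one of the $Q$ lines, and the average of $1-u$ over them is at most $1/Q+6rDm/M$.
This bound holds trivially when $m>M$.
The average line size is $Q^2$, so the average of $1-u$ over all lines is at most $7/Q$.

Lemma~\ref{lem:gap} gives $\alpha_r(d)=\Omega(Q)$, which proves the first statement.
The second follows from the first and Lemma~\ref{lem:upper}. \qed
\end{proof}

\section{Conclusion and Future Work}

Virtual strategy nodes simulate exactly the activation functions of order $d$.
We have shown that every order up to $d^{1-\Omega(1)}$ leaves a polynomial distortion, and that every order $d^{o(1)}$ leaves a distortion of at least $d^{1/4-o(1)}$.
So {\IMMVSN} cannot be extended to these classes by replacing each activation function with a fixed network of virtual nodes that approximates it.

The main open problem is the exact exponent.
The connection with log-density suggests that $1/4$ may be right for slowly growing $r$, but we have no matching upper bound.
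It would also be useful to know whether functions of order $3$, although far from virtual nodes, have some other accurate representation of polynomial size.

\appendix
\section*{Appendix}
\section{Remaining Proofs for the Random Designs}\label{app:random}

\begin{proof}[of Lemma~\ref{lem:spread}]
Suppose that a set $T$ meeting $t\ge1$ rows violates the spreading condition.
Keep one strategy of $T$ in each of these rows.
The $t$ kept strategies lie on fewer than $tD/8$ lines.

There are at most $d^t$ choices for these strategies, and at most $(8eN/t)^{tD/8}$ sets of at most $tD/8$ lines.
Consider such a set, with $m_j$ lines in layer $j$.
By independence and the AM--GM inequality, it contains all lines of the kept strategies with probability
\[
\prod_j(m_j/N)^t\le(t/(8N))^{tD}.
\]
Since $t\le N$, the total probability for this $t$ is at most $(d\,e^{D/8}8^{-7D/8})^t\le d^{-t/2}$.
The sum over $t\ge1$ is $o(1)$. \qed
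\end{proof}

\begin{proof}[of Lemma~\ref{lem:boundary}]
Suppose that a nonzero relation has $t\le2DM$ rows in its support and at most $t/D$ rows in its boundary.
The vectors $(1,j)$, $j\in[D]$, are pairwise linearly independent because $Q>D$.
So each support row outside the boundary has at least three nonzero entries.
By the definition of a relation, each nonzero entry $\lambda_{s,j}$ has $w_{s,j}=w_{s',j}$ for another support row $s'$.

Expose the $Dt$ values $w_{s,j}$ of the support rows one at a time.
At least $m=\lceil\frac32t(1-1/D)\rceil\ge t$ of them repeat an earlier value in the same layer.
Each repetition has conditional probability at most $t/N_0$.
The probability that some set of $t$ rows has $m$ repetitions is thus at most
\[
\binom Nt\binom{Dt}m\Big(\frac t{N_0}\Big)^m
\le\Big(\frac{eN}t\Big)^t\Big(\frac{eDt}{N_0}\Big)^m
\le\Big(e^4QD^{3/2}\sqrt{t/N_0}\Big)^t .
\]
The last step uses $N=N_0Q$, $eDt\le N_0$ and $N_0^{1/D}\le e$.
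Since $t/N_0\le10^{-6}Q^{-2}D^{-3}$, the bound is at most $(e^4/1000)^t$.
The sum over $t\ge1$ is less than $0.1$. \qed
\end{proof}

\end{document}
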